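\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\upi}{\underline\pi}
\newcommand{\dcl}{\delta_{\mathrm{cl}}}
\DeclareMathOperator{\Var}{Var}

\title{Conformal Individual Treatment Effect Estimation on Dense Networks: A Near-Optimal Correction for Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformal prediction (WCP) can undercover counterfactual outcomes when units interfere. Zecchin and Simeone (2026) restore coverage by lowering the nominal miscoverage level. If each of $N$ units affects $\Delta$ others, their correction has order $\Delta/N$, and on dense networks their prediction set is the whole outcome space. We show that, under weaker assumptions, rounding the scores to a grid reduces the required correction to
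\[
\min\Bigl\{\frac{\Delta}{N},\ \Bigl(\frac{\omega}{N}\Bigr)^{1/2}\Bigl(\frac{\Delta}{N}\Bigr)^{1/4}\Bigr\},
\]
up to a factor logarithmic in the grid size. Here $\omega$ is the largest number of units that all affect one another. The guarantee holds in finite samples, conditionally on the network, and for spillovers of any strength. We prove a lower bound that matches this correction up to a logarithm and an $O(1/N)$ term, for all $N$, $\Delta$ and $\omega$. We also show that the guarantee fails without rounding, and that on every network the smallest miscoverage level at which a valid method can exclude a range of outcomes that never occurs has order $\omega/N$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}

A marketplace offers a promotion to some of its buyers and sellers, and then asks what each of the remaining participants would have done with it. Without interference, weighted conformal prediction (WCP) answers this question with a prediction set that has finite-sample coverage \citep{tibshirani,lei}. In a marketplace, however, a buyer's outcome depends on which sellers were promoted, and a seller's outcome depends on which buyers were.

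\citet{zs} showed that such interference can invalidate WCP, and proposed interference-adjusted WCP (IA-WCP) as a remedy. Their method assigns the least favorable score to every calibration unit that the target could affect. Their Theorem~1 proves that this restores marginal coverage $1-\alpha$. The cost is governed by the degree: once the affected units carry a fraction $\alpha$ of the calibration weight, no outcome can be excluded. In a market with equally many buyers and sellers, that fraction is about one half, however large the market is. Their refinement IA-WCP+ can avoid this cost, but it needs known bounds on the size of the spillovers.

We show that most of the cost can be avoided without such bounds. Changing one treatment may alter half of the scores, but coverage depends only on whether treated and control units have similar score distributions under the realized assignment. For rounded scores, these distributions can differ substantially only if there is a large group of units that \emph{all affect one another}. In a two-sided market the largest such group has two members. A correction of order $N^{-1/2}\log N$ then suffices, on a grid of $N$ points.

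\subsection{Related Work}

The closest work is that of \citet{zs}, whose transductive problem we adopt. To our knowledge, IA-WCP is the best available finite-sample result for this problem when spillovers are unrestricted. Conformal methods also exist for independent clusters \citep{lee,wangliyu}. Average direct effects under interference have been studied under limits on the amount of interference \citep{savje} and under graph-limit models \citep{liwager,park}. Recent work gives asymptotic inference for quantile effects under conditions on network degrees \citep{wwz,jin}. These papers concern population summaries, whereas we bound the coverage of individual counterfactuals. Appendix~\ref{app:related} discusses earlier uses of cliques and rounding, and the origin of our proof techniques.

\subsection{Contributions}

\begin{itemize}
\item We introduce clique-adjusted WCP (CA-WCP) and bound its coverage from both sides, conditionally on the covariates and the network (Theorem~\ref{thm:main}). The result needs no identically distributed covariates, permutation equivariance, or conditional independence of outcomes.
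\item We show that its correction is optimal up to a logarithm, even within the model of \citet{zs} (Theorem~\ref{thm:lower}). Up to this factor, a correction of order $\Delta/N$ is needed in the worst case only when $\Delta^3\lesssim\omega^2N$.
\item We show that rounding is essential: without it, the coverage of WCP can tend to zero although no two units affect each other (Proposition~\ref{prop:round}).
\item We prove that $\omega/N$ limits every conditionally valid method on every network (Theorem~\ref{thm:all}).
\end{itemize}

\section{Setting}

There are $N\ge2$ units. Let $X$ collect all pre-treatment information, including the unit covariates $X_1,\dots,X_N$. Its distribution is arbitrary, and it may be deterministic. The treatment vector is $T\in\{0,1\}^N$.

\begin{assumption}[Treatment assignment and overlap]\label{ass:T}
Given $X$, the treatments are independent with $T_i\sim\mathrm{Bernoulli}(\pi_i)$. The propensities $\pi_i=\pi_i(X)$ are known and lie in $[\upi,1-\upi]$ for some $\upi>0$.
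\end{assumption}

Unit $i$ has a neighborhood $\cN_i\subseteq\{1,\dots,N\}\setminus\{i\}$, determined by $X$, which lists the units whose treatments may affect it. This relation need not be symmetric. The unit has an observed exposure $E_i$ and potential outcomes $Y_i(0),Y_i(1)\in\mathcal Y$ at that exposure, of which $Y_i(T_i)$ is observed. For a fixed real-valued score function $S$, write
\[
V_i(y)=S(X_i,E_i,y),\qquad V_i=V_i(Y_i(1)).
\]

\begin{assumption}[Local scores]\label{ass:V}
There are a random element $U$, independent of $T$ given $X$, and measurable functions $f_i$ such that $(X,T,(V_i)_{i\le N})$ has the same law as $(X,T,(f_i(X,U,T_{\cN_i}))_{i\le N})$.
\end{assumption}

We call Assumptions 1--5 of \citet{zs} the \emph{exchangeable model}. In that model the covariates are i.i.d., $\pi_i=\pi(X_i)$, and the neighborhood rule is permutation equivariant. Exposures are drawn independently from a common kernel given $X_i$ and the multiset of pairs $(X_j,T_j)$, $j\in\cN_i$. Outcomes are drawn independently from a common kernel given $(X_i,E_i)$.

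The exchangeable model satisfies Assumption~\ref{ass:V}. Indeed, given $(X,T)$ its scores are independent, and the law of $V_i$ depends only on $(X,T_{\cN_i})$. We can therefore take $f_i$ to be the conditional quantile function of $V_i$, evaluated at an independent uniform variable $U_i$. Assumption~\ref{ass:V} also allows fixed networks, unit-specific responses, and arbitrarily correlated noise.

A set of units is a \emph{mutual clique} if $i\in\cN_j$ and $j\in\cN_i$ for all distinct members $i,j$. Our two network parameters are
\[
\Delta=\max_i|\{j:i\in\cN_j\}|,\qquad
\omega=\max\{|\mathcal K|:\mathcal K\text{ is a mutual clique}\}.
\]
They satisfy $1\le\omega\le\Delta+1$. We also set
\[
W_i=\frac{1-\pi_i}{\pi_i},\qquad m=\sum_{i=1}^N(1-\pi_i),\qquad n=\upi\,m .
\]
Thus $m$ is the expected number of controls, and $n\ge\upi^2N$ is an effective sample size. For a fair-coin design, $n=N/4$.

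\subsection{Problem Formulation}

Let $I$ be uniform on $\{1,\dots,N\}$ and independent of everything else. We seek a set $\Gamma_I$, computed from the observed data, such that
\begin{equation}\label{eq:goal}
\Pr[Y_I(1)\notin\Gamma_I\mid T_I=0,X]\le\alpha .
\end{equation}
Averaging over $X$ gives the guarantee in Theorem~1 of \citet{zs}. The shifted set $\Gamma_I-Y_I(0)$ covers the individual treatment effect (ITE) $Y_I(1)-Y_I(0)$ with the same probability. Treated targets are handled by exchanging the two treatment labels throughout, including in Assumption~\ref{ass:V}. The two constructions together cover the ITE of a random unit with probability at least $1-\alpha$.

\section{Transductive Clique-Adjusted Weighted Conformal Prediction}

\subsection{WCP and IA-WCP}

For a control target $I$, WCP at level $\beta$ returns $\Gamma_I^{\mathrm{WCP}}(\beta)=\{y:p_{I,y}>\beta\}$, where
\begin{equation}\label{eq:p}
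p_{I,y}=\frac{W_I+\sum_jT_jW_j\one\{V_j\ge V_I(y)\}}{W_I+\sum_jT_jW_j}.
\end{equation}
IA-WCP returns $\{y:p_{I,y}>\alpha-\rho_{I,y}\}$, where
\[
\rho_{I,y}=\frac{\sum_{j:\,I\in\cN_j}T_jW_j\one\{V_j<V_I(y)\}}{W_I+\sum_jT_jW_j}.
\]
This correction is paid even if the spillovers happen to vanish. Suppose that propensities are equal and the scores are i.i.d., continuous, and independent of $(X,T)$. Condition on there being $N_1$ treated units, of which the target affects $h$. The rank of the target among the unaffected treated units is uniform, so the miscoverage of IA-WCP is
\begin{equation}\label{eq:iacost}
\frac{(\lfloor\alpha(N_1+1)\rfloor-h)_+}{N_1-h+1}.
\end{equation}
When the numerator is zero, the prediction set is $\mathcal Y$.

\subsection{Transductive CA-WCP}

Choose a grid $v_1<\dots<v_M$, which may depend on $X$, and let $Q(v)=|\{k:v>v_k\}|$. Let $p^Q_{I,y}$ be the $p$-value \eqref{eq:p} computed from the rounded scores $Q(V_j)$ and $Q(V_I(y))$, and put $\Gamma^Q_I(\beta)=\{y:p^Q_{I,y}>\beta\}$. In effect, the score threshold of WCP is rounded up to the grid. CA-WCP returns
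\begin{equation}\label{eq:ca}
\Gamma_I^{\mathrm{CA}}=\Gamma_I^Q(\alpha-\delta),\qquad \delta=\min\Bigl\{\frac\Delta n,\ \dcl\Bigr\},
\end{equation}
where
\begin{equation}\label{eq:dcl}
\dcl=\gamma_M\sqrt{\frac\omega n}\,\min\Bigl\{1,\ 7\Bigl(\frac{\Delta+1}{n}\Bigr)^{1/4}\Bigr\},
\qquad \gamma_M=\frac{4+\ln M}{3}.
\end{equation}
The correction is zero without interference. To measure the ties created by rounding, define the largest weight in one grid cell,
\[
B=\max_{0\le k\le M}\sum_i(1-T_i+T_iW_i)\one\{Q(V_i)=k\}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:T} and \ref{ass:V}, for every level $\beta\in(0,1)$ determined by $X$,
\begin{equation}\label{eq:main}
\beta-\delta-\frac1n-\frac{\E[B\mid X]}{m}
\ \le\ \Pr\bigl[Y_I(1)\notin\Gamma^Q_I(\beta)\mid T_I=0,X\bigr]\ \le\ \beta+\delta .
\end{equation}
In particular, CA-WCP satisfies \eqref{eq:goal}, and its coverage exceeds $1-\alpha$ by at most $2\delta+1/n+\E[B\mid X]/m$.
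\end{theorem}
\begin{proof}See Appendix~\ref{app:valid}.\end{proof}

Upper bounds may be substituted for $\Delta$ and $\omega$. For example, $\omega$ is at most the number of colors in any proper coloring of the graph of reciprocated edges. Given such a bound, calibration does not require knowing the edges.

The proof compares treated and control units within the observed network. Let $\xi_i=1-T_i/\pi_i=(1-T_i)-T_iW_i$. For a threshold $v$, the sum $\sum_i\xi_i\one\{V_i>v\}$ is the number of controls above $v$ minus its estimate from the treated units. It has mean zero, and part (i) of the next lemma bounds its variance without reference to degrees.

\begin{lemma}\label{lem:clique}
Fix $X$ and let Assumption~\ref{ass:T} hold.
\begin{enumerate}
\item[(i)] If each $h_i$ is a function of $T_{\cN_i}$, then $\E\bigl(\sum_i\xi_ih_i\bigr)^2\le\omega\sum_iW_i\,\E h_i^2$.
\item[(ii)] If each $g_i$ is a function of $T_{\cN_i\cup\{i\}}$, then $\Var\bigl(\sum_ig_i\bigr)\le(\Delta+1)\sum_i\Var(g_i)$.
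\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:second}.\end{proof}

The calibrated threshold depends on the data, so we need the bound at all grid points simultaneously. This costs the factor $\gamma_M$. Part (ii) then confines the threshold to a window containing about $\sqrt{\Delta N}$ scores. Applying part (i) within this window gives an error of about $\sqrt\omega\,(\Delta N)^{1/4}$ units, which explains \eqref{eq:dcl}.

\subsection{Combining CA-WCP and IA-WCP}

The two prediction sets are not nested. When the degree term attains the minimum in \eqref{eq:ca}, IA-WCP may be preferable, because it needs no grid and uses the degree of the individual target. One may choose between the methods after seeing the network.

\begin{proposition}\label{prop:ia}
Under Assumptions \ref{ass:T} and \ref{ass:V}, IA-WCP satisfies \eqref{eq:goal}. Hence so does any rule that selects IA-WCP or CA-WCP as a function of $X$.
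\end{proposition}
\begin{proof}See Appendix~\ref{app:degree}.\end{proof}

The rule that always selects IA-WCP recovers Theorem~1 of \citet{zs}.

\section{Tightness of the Correction}

\subsection{The Worst-Case Coverage Gap of WCP}

Define
\[
\psi(N,\Delta,\omega)=\min\Bigl\{\frac\Delta N,\ \Bigl(\frac\omega N\Bigr)^{1/2}\Bigl(\frac\Delta N\Bigr)^{1/4}\Bigr\}.
\]
For fixed $\upi$ and a grid of size polynomial in $N$, we have $\delta=O(\psi\log N)$.

\begin{theorem}\label{thm:lower}
For every $b\in(0,1/2]$ there are constants $c_b,C_b>0$ with the following property. Let $\beta\in[b,1-b]$, and let $1\le\omega\le\Delta+1\le N$ be integers. There is an exchangeable model with $\pi\equiv1/2$, network parameters at most $\Delta$ and $\omega$, and score $S(x,e,y)=y$, in which
\[
\Pr\bigl[Y_I(1)\notin\Gamma_I^{\mathrm{WCP}}(\beta)\mid T_I=0\bigr]\ \ge\ \beta+c_b\,\psi(N,\Delta,\omega)-\frac{C_b}{N}.
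\]
The same bound holds for $\Gamma^Q_I(\beta)$ with a grid of at most $4N^3$ points.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} determine the worst-case coverage gap of WCP on polynomial-size grids, up to a factor $O(\log N)$ and a term $O(1/N)$. The two branches of $\psi$ meet at $\Delta^3=\omega^2N$. The lower bound also constrains data-dependent corrections: if a correction never exceeds $\bar\rho$, the resulting set is contained in the WCP set at level $\alpha-\bar\rho$.

\subsection{The Role of Rounding}

\begin{proposition}\label{prop:round}
There is a sequence of exchangeable models with $\pi\equiv1/2$ and $\omega=1$ in which, for every fixed $\beta\in(0,1)$, the coverage of $\Gamma_I^{\mathrm{WCP}}(\beta)$ tends to zero as $N\to\infty$. The same holds for $\Gamma_I^Q(\beta)$ with a grid of at most $2^{N+1}$ points.
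\end{proposition}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

Thus the grid cannot be removed from Theorem~\ref{thm:main}, and $\gamma_M$ cannot be replaced by a factor of order $o(\sqrt{\log M})$.

\subsection{A Limit for Arbitrary Methods}

We now allow any method, possibly randomized. Fix $X$, and hence the network, and take $\mathcal Y=[0,1]$, $E_i=T_{\cN_i}$ and $Y_i(0)=0$. Call a method \emph{valid} if it satisfies \eqref{eq:goal} for all response functions $Y_i(1)=f_i(T_{\cN_i})$. Call a model \emph{benign} if every $f_i$ is a constant in $[0,1/2]$. In a benign model there are no spillovers and no outcome exceeds $1/2$. We define the \emph{excess length} of a method in such a model as
\[
\E\bigl[\mathrm{Leb}(\Gamma_I\cap(1/2,1])\mid T_I=0\bigr].
\]

\begin{theorem}\label{thm:all}
Under Assumption~\ref{ass:T}, the following hold for every network.
\begin{enumerate}
\item[(i)] Every valid method has excess length at least $\upi\omega/(2N)-2\alpha$ in some benign model.
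\item[(ii)] If $\alpha\ge\omega/n$, some valid method has excess length zero in every benign model.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:all}.\end{proof}

Consider a sequence of networks with $\upi$ fixed. By Theorem~\ref{thm:all}, valid methods with uniformly vanishing excess length exist at every fixed level if and only if $\omega=o(N)$. Under this same condition, the correction of CA-WCP tends to zero, provided that $\log M=o(\sqrt{N/\omega})$.

\section{Examples}

Table~\ref{tab} compares the corrections for a fair-coin design and $M=N$. The entries follow from the formulas above and are not simulation results. The sequential network, $\cN_i=\{j:X_j<X_i\}$ with continuous scalar covariates, is the one used by \citet{zs} to show that their correction can be tight at $\alpha=1/N$. At a fixed level, a vanishing correction suffices on that network.

\begin{table}[ht]
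\centering\small
\begin{tabular}{lcccc}
\toprule
Network & $\Delta$ & $\omega$ & IA-WCP & CA-WCP\\
\midrule
Balanced two-sided market & $N/2$ & $2$ & returns $\mathcal Y$ & $N^{-1/2}\log N$\\
Sequential & $N-1$ & $1$ & returns $\mathcal Y$ for most targets & $N^{-1/2}\log N$\\
Erd\H{o}s--R\'enyi, density $1/2$ & $\sim N/2$ & $O(\log N)$ & returns $\mathcal Y$ & $N^{-1/2}\log^{3/2}N$\\
Regular and triangle-free & $N^{2/3}$ & $2$ & $N^{-1/3}$ & $N^{-7/12}\log N$\\
$G$ equal peer groups & $N/G-1$ & $N/G$ & $1/G$ & $1/G$\\
\bottomrule
\end{tabular}
\caption{Order of the correction for fixed $\alpha<1/2$, with probability tending to one.}\label{tab}
\end{table}

For a numerical illustration, take a two-sided market with $N=10^6$, $M=100$ and $\alpha=0.1$. Then $\delta<0.009$, so CA-WCP calibrates at a level above $0.091$, while IA-WCP excludes nothing with overwhelming probability. For peer groups there is no gain. In that case Theorem~\ref{thm:all} shows that the failure of IA-WCP at levels below order $1/G$ reflects a limit on all valid methods.

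\section{Conclusion}

Up to a logarithm, the worst-case correction that interference forces on WCP with rounded scores is $\psi(N,\Delta,\omega)$. It is of smaller order than the degree-based correction when $\Delta^3\gg\omega^2N$, and it vanishes whenever the largest mutual clique is a vanishing fraction of the population. No bound on the strength of spillovers is needed.

Two questions remain. We have located the optimal dependence on the grid size only between $\sqrt{\log M}$ and $\log M$. We have also not treated the inductive setting, in which the arrival of the target changes the network.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Cliques and rounding.}
Large cliques in a dependency graph are known to obstruct variance estimation \citep{ks}. Cliques also play a central role in hat-guessing games on graphs \citep{feige,hod}. There, as here, each player sees the random bits of its neighbors but not its own. Rounding has been used in conformal prediction to reduce computation \citep{chen}. In our setting it is needed for validity.

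\paragraph{Proof techniques.}
Comparing the observed assignment with the one in which the target is treated is the idea of \citet{zs}, and Appendix~\ref{app:degree} is a design-based version of their argument. Lemma~\ref{lem:clique} uses the standard orthogonal expansion on a product space \citep{od}. Its part (ii) is the variance drop inequality of \citet{mb}. Lemma~\ref{lem:max} is a Rademacher--Menshov argument, carried out with the known square root of the partial-sum matrix; see, e.g., \citet{fhu}. The localization in Lemma~\ref{lem:local} follows the pattern of \citet{bahadur}. The binary search in Appendix~\ref{app:round} is the usual reason that thresholds fail a uniform martingale law of large numbers \citep{rst}.

\section{Proof of CA-WCP Validity}\label{app:valid}

Whether a unit is covered depends only on $(X,T,V_1,\dots,V_N)$, so we may assume that $V_i=f_i(X,U,T_{\cN_i})$. Let $R$ be the number of controls $i$ with $Y_i(1)\notin\Gamma_i^Q(\beta)$. The probability in \eqref{eq:main} equals $\E[R\mid X]/m$. Throughout this appendix we fix $X$ and $U$, and expectations are over $T$. The final bounds are then averaged over $U$.

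Write $Q_i=Q(V_i)$. This is a function of $T_{\cN_i}$ and is therefore independent of $T_i$. Note that $\E\xi_i=0$, $\E\xi_i^2=W_i$, and $W_i\le(1-\pi_i)/\upi$.

To handle ties, we interpolate between grid cells. For $x\in[0,M+1]$ and $k\in\{0,\dots,M\}$, let $\phi_x(k)$ be the length of $[k,k+1]\cap[x,\infty)$. For integer $x$ this equals $\one\{k\ge x\}$. Define
\[
A_x=\sum_iT_iW_i\phi_x(Q_i),\qquad D_x=\sum_i(1-T_i)\phi_x(Q_i),\qquad F_x=D_x-A_x=\sum_i\xi_i\phi_x(Q_i),
\]
and $a_x=\E A_x=\sum_i(1-\pi_i)\E\phi_x(Q_i)$. The functions $A$ and $a$ are continuous and nonincreasing. Also $a_0=m$, $A_{M+1}=F_{M+1}=0$, and $\E F_x=0$ for each fixed $x$.

\subsection{Second-moment bounds}\label{app:second}

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
The functions $\chi_J=\prod_{j\in J}(\xi_j/\sqrt{W_j})$, $J\subseteq\{1,\dots,N\}$, form an orthonormal basis for the functions of $T$. Write $\hat g(J)=\E[g\chi_J]$.

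(i) Put $g_i=\xi_ih_i$. Since $h_i$ is a combination of the $\chi_J$ with $J\subseteq\cN_i$, the coefficient $\hat g_i(J)$ vanishes unless $i\in J\subseteq\cN_i\cup\{i\}$. If distinct $i$ and $j$ both satisfy this condition for the same $J$, then $j\in\cN_i$ and $i\in\cN_j$. For each $J$, the indices with $\hat g_i(J)\ne0$ therefore form a mutual clique. By Parseval's identity and Cauchy--Schwarz,
\[
\E\Bigl(\sum_ig_i\Bigr)^2=\sum_J\Bigl(\sum_i\hat g_i(J)\Bigr)^2\le\omega\sum_i\sum_J\hat g_i(J)^2=\omega\sum_iW_i\E h_i^2 .
\]

(ii) Let $J\neq\emptyset$ and pick $j\in J$. If $\hat g_i(J)\ne0$, then $i=j$ or $j\in\cN_i$, which leaves at most $\Delta+1$ indices $i$. Apply the same calculation to the sum over nonempty $J$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $0\le u\le u'\le M+1$ be deterministic, and let $e\in\{u,u'\}$. Then
\[
\E\max_{x\in[u,u']}(F_x-F_e)^2\le\gamma_M^2\,\frac{\omega}{\upi}\,(a_u-a_{u'}).
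\]
\end{lemma}

\begin{proof}
Let $\theta_k=\phi_u(k)-\phi_{u'}(k)\in[0,1]$, and put
\[
G_k=\theta_k\sum_i\xi_i\one\{Q_i=k\},\qquad s_k=\omega\theta_k^2\sum_iW_i\Pr[Q_i=k].
\]
Since $\theta_k^2\le\theta_k$, we have $\sum_ks_k\le(\omega/\upi)(a_u-a_{u'})$. For real numbers $\lambda_0,\dots,\lambda_M$, Lemma~\ref{lem:clique}(i) with $h_i=\lambda_{Q_i}\theta_{Q_i}$ gives
\begin{equation}\label{eq:quasi}
\E\Bigl(\sum_k\lambda_kG_k\Bigr)^2\le\sum_k\lambda_k^2s_k .
\end{equation}
On $[u,u']$, the function $F_u-F_x$ is piecewise linear. At each breakpoint or endpoint it equals zero or a partial sum $G_0+\dots+G_k$. It thus suffices to bound these partial sums.

Let $c_k=4^{-k}\binom{2k}{k}$, the coefficients of $(1-z)^{-1/2}$. Squaring the series shows that $\sum_{j=0}^kc_jc_{k-j}=1$. The standard bound $c_k^2\le1/(3k+1)$ gives $\sum_{k=0}^Mc_k^2\le\gamma_M$. With $Z_j=\sum_{l\le j}c_{j-l}G_l$, we have $\sum_{l\le k}G_l=\sum_{j\le k}c_{k-j}Z_j$. Cauchy--Schwarz and \eqref{eq:quasi} now yield
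\[
\E\max_k\Bigl(\sum_{l\le k}G_l\Bigr)^2\le\gamma_M\sum_{j=0}^M\E Z_j^2\le\gamma_M\sum_{j=0}^M\sum_{l\le j}c_{j-l}^2s_l\le\gamma_M^2\sum_ls_l .
\]
This proves the case $e=u$. For $e=u'$, reverse the order of the cells.
\end{proof}

\subsection{Localization of the threshold}

\begin{lemma}\label{lem:local}
Let $0\le\kappa\le\beta m$ and $H_x=A_x-\beta A_0+\kappa$. Let $\hat x$ be the smallest $x$ with $H_x\le0$, or $M+1$ if there is none. Then $|\E F_{\hat x}|\le m\dcl$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:max} on $[0,M+1]$, with $e=M+1$, gives
\[
|\E F_{\hat x}|\le\gamma_M\sqrt{\omega m/\upi}=m\gamma_M\sqrt{\omega/n}.
\]
This is the first branch of \eqref{eq:dcl}.

For the second branch, choose $x_0$ with $a_{x_0}=\beta m-\kappa$, so that $\E H_x=a_x-a_{x_0}$. We have $H_x=\kappa+\sum_iT_iW_i(\phi_x(Q_i)-\beta)$, so Lemma~\ref{lem:clique}(ii) gives
\[
\Var(H_x)\le(\Delta+1)\sum_i\pi_iW_i^2\le(\Delta+1)m/\upi=:\sigma^2 .
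\]
Set $t_0=0$ and $t_j=4^j\sigma$ for $j\ge1$. For $j\ge1$, choose $x_j$ with $a_{x_j}=a_{x_0}-t_j$, or set $x_j=M+1$ if no such point exists. The sequence $(x_j)_{j\ge0}$ is nondecreasing, eventually equals $M+1$, and satisfies $a_{x_j}-a_{x_{j+1}}\le t_{j+1}-t_j$.

Let $j\ge1$. The event $\hat x>x_j$ is possible only if $x_j<M+1$, in which case $\E H_{x_j}=-t_j$. On this event $H_{x_j}>0$, so Chebyshev's inequality gives $\Pr[\hat x>x_j]\le16^{-j}$. By telescoping,
\[
|F_{\hat x}-F_{x_0}|\one\{\hat x>x_0\}\le\sum_{j\ge0}\one\{\hat x>x_j\}\max_{x\in[x_j,x_{j+1}]}|F_x-F_{x_j}| .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:max}, the expectation of the right side is at most
\[
\gamma_M\sqrt{\frac\omega\upi}\Bigl(\sqrt{4\sigma\Pr[\hat x>x_0]}+\sum_{j\ge1}4^{-j}\sqrt{3\cdot4^j\sigma}\Bigr)
=\gamma_M\sqrt{\frac{\omega\sigma}\upi}\Bigl(2\sqrt{\Pr[\hat x>x_0]}+\sqrt3\Bigr).
\]

To the left of $x_0$, use points $x_j'$ with $a_{x'_j}=a_{x_0}+t_j$, or $x'_j=0$ if there is none. The event $\hat x<x'_j$ is possible only if $x'_j>0$, in which case $\E H_{x_j'}=t_j$. On this event $H_{x'_j}\le H_{\hat x}\le0$. The same bound therefore holds with $\hat x<x_0$ in place of $\hat x>x_0$.

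Add the two bounds. Since $\E F_{x_0}=0$ and $2\sqrt2+2\sqrt3<7$,
\[
|\E F_{\hat x}|\le7\gamma_M\sqrt{\omega\sigma/\upi}=7m\gamma_M\sqrt{\frac\omega n}\Bigl(\frac{\Delta+1}{n}\Bigr)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Coverage with the clique correction}

A control $i$ is missed exactly when
\begin{equation}\label{eq:miss}
W_i+A_{Q_i}\le\beta(W_i+A_0).
\end{equation}

\emph{Upper bound.} Take $\kappa=0$ in Lemma~\ref{lem:local}. Since $H_{M+1}\le0$, we have $A_{\hat x}\le\beta A_0$. Inequality \eqref{eq:miss} implies $A_{Q_i}\le\beta A_0$, hence $Q_i\ge\hat x$ and $\phi_{\hat x}(Q_i)=1$. Therefore $R\le D_{\hat x}\le\beta A_0+F_{\hat x}$, and
\[
\E R\le m(\beta+\dcl).
\]

\emph{Lower bound.} If $\beta<1/n$, the lower bound in \eqref{eq:main} is negative and there is nothing to prove. Otherwise take $\kappa=1/\upi=m/n\le\beta m$. A control with $Q_i\ge\hat x$ has $H_{Q_i}\le0$, and so satisfies \eqref{eq:miss} because $W_i\le\kappa$. Any other control that contributes to $D_{\hat x}$ has $\hat x-1<Q_i<\hat x$, so all such controls lie in one cell. Thus $R\ge D_{\hat x}-B$. Since $H_0>0$ and $H$ is continuous, $H_{\hat x}\ge0$. Hence $R\ge\beta A_0-\kappa+F_{\hat x}-B$, and
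\[
\E R\ge m(\beta-1/n-\dcl)-\E B .
\]
This proves \eqref{eq:main} with $\dcl$ in place of $\delta$.

\subsection{Coverage with the degree correction}\label{app:degree}

Let $T^{i\to0}$ be $T$ with its $i$th entry set to zero. By independence and $\pi_iW_i=1-\pi_i$, every function $g$ satisfies
\begin{equation}\label{eq:flip}
\E[(1-T_i)g(T)]=\E[T_iW_i\,g(T^{i\to0})].
\end{equation}
For any assignment, define
\[
\mathrm{Num}_i=W_i+\sum_{j\ne i}T_jW_j\one\{Q_j\ge Q_i\},\qquad \mathrm{Den}_i=W_i+\sum_{j\ne i}T_jW_j .
\]
A control is missed exactly when $\mathrm{Num}_i\le\beta\,\mathrm{Den}_i$. Changing $T_i$ leaves $Q_i$ and $\mathrm{Den}_i$ fixed and alters at most $\Delta$ other scores. It therefore changes $\mathrm{Num}_i$ by at most $\Delta/\upi$. When $T_i=1$, we have $\mathrm{Num}_i=A_{Q_i}$ and $\mathrm{Den}_i=A_0$. With $\Lambda(t)=\sum_iT_iW_i\one\{A_{Q_i}\le t\}$, identity \eqref{eq:flip} gives
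\[
\E\Lambda(\beta A_0-\Delta/\upi)\le\E R\le\E\Lambda(\beta A_0+\Delta/\upi).
\]
For $t\ge0$ we have $\Lambda(t)=A_k\le t$, where $k$ is the least integer in $[0,M+1]$ with $A_k\le t$. Successive values $A_k$ differ by at most $B$, so $\Lambda(t)\ge t-B$ for all $t\le A_0$; this is trivial when $t<0$. It follows that
\[
m(\beta-\Delta/n)-\E B\le\E R\le m(\beta+\Delta/n).
\]
Together with the previous subsection, this proves \eqref{eq:main}. The claims about CA-WCP follow by taking $\beta=\alpha-\delta$ if $\delta<\alpha$. If $\delta\ge\alpha$, the set is $\mathcal Y$ and both claims are immediate. This proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Proposition~\ref{prop:ia}]
IA-WCP misses a control $i$ exactly when
\[
W_i+\sum_{j\ne i}T_jW_j\one\{i\in\cN_j\text{ or }V_j\ge V_i\}\le\alpha\,\mathrm{Den}_i .
\]
This condition does not depend on $T_i$. By \eqref{eq:flip}, the expected number of missed controls is the expected total weight of the treated units that satisfy it. If there are any such units, choose one with the smallest score. Each of them contributes to the left side for the chosen unit, so their total weight is at most $\alpha A_0$. Finally, $\E A_0=m$.
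\end{proof}

\section{Proofs of Tightness}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The construction has a small set of \emph{probes}, whose scores lie near the calibrated threshold, and many \emph{followers}, whose scores move the threshold in response to the probes' treatments.

\paragraph{An exact expression for the gap.}
Here $W_i=1$ and $\xi_i=1-2T_i\in\{-1,1\}$. Our outcomes will be almost surely distinct. Let $R$ now count the controls missed by unrounded WCP. Put $N_1=\sum_jT_j$, $N_{-i}=\sum_{j\ne i}T_j$, and $r_i=\beta(N_{-i}+1)-1$. Let $K_i^t$ be the number of treated $j\ne i$ with $Y_j(1)>Y_i(1)$ when $T_i$ is set to $t$ and all other randomness is held fixed.

A control $i$ is missed exactly when $K_i^0\le r_i$. On the other hand, exactly $\lfloor\beta N_1\rfloor$ treated units satisfy $K_i^1\le r_i$. Since $(K_i^0,K_i^1,r_i)$ is independent of $T_i$,
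\begin{equation}\label{eq:gap}
\E R=\E\lfloor\beta N_1\rfloor+\frac12\sum_i\bigl(\Pr[K_i^0\le r_i]-\Pr[K_i^1\le r_i]\bigr).
\end{equation}
The first term is at least $\beta N/2-1$, and the miscoverage is $2\E R/N$.

\paragraph{Parameters.}
Let $\eta=(b/1000)^2$. If $\Delta<2/\eta^2$, take empty neighborhoods and i.i.d.\ uniform outcomes on $(0,1)$. The sum in \eqref{eq:gap} vanishes, and the claim holds for large enough $C_b$. Otherwise set
\[
d=\lfloor\eta\Delta\rfloor,\qquad w=\min\{\omega,\lfloor\eta d\rfloor\},\qquad g=\lfloor N/d\rfloor .
\]
Then $d\ge\eta\Delta/2\ge1/\eta$ and $w\ge\max\{1,\eta^2\omega/8\}$. Let $s$ be the least odd integer with $s\ge160\,d^{3/2}/(w\sqrt N)$, and put $L=gsw$. We have $sw\le d(160\sqrt\eta+2\eta)\le bd/4$ and $g\ge N/(2d)$. Hence
\begin{equation}\label{eq:L}
80\sqrt{dN}\le L\le bN/4 .
\end{equation}

\paragraph{The network.}
Let the covariates be i.i.d.\ uniform on $(0,1)$. Sort the units by covariate and divide them into $g$ consecutive clusters, each of size in $[d,2d)$. The first $sw$ units of a cluster are its probes, and they are divided into $s$ consecutive blocks of size $w$. The other units, at least $d/2$ of them, are followers. There are $L$ probes in total.

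The neighborhood of a probe is the rest of its block. The neighborhood of a follower consists of all probes in its cluster. On the null event of tied covariates, take all neighborhoods to be empty. This rule is permutation equivariant. Each unit affects fewer than $2d\le\Delta$ others, and mutual cliques have size at most $w\le\omega$.

\paragraph{The outcomes.}
Call a probe $i$ \emph{active} if $\prod_{j\in\cN_i}\xi_j=1$. This has probability $1$ if $w=1$ and $1/2$ otherwise. The expected number $\mu$ of treated active probes thus lies in $[L/4,L/2]$. The \emph{parity} of a block is the product of its $\xi_j$. Let $Z$ be the sum of the $s$ parities in a given cluster. It is symmetric, and it is nonzero because $s$ is odd. Put $\theta=(\beta N-\mu)/(N-L)$. By \eqref{eq:L}, $|\theta-\beta|\le L/(N-L)\le b/2$, so $\theta\pm b/2\in[0,1]$.

Let $U_i,U_i'$ be independent uniform variables on $(0,1)$, and define
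\[
E_i=\begin{cases}
3,& i\text{ is a follower and }U_i\le\theta-\frac b2\operatorname{sign}(Z),\\
2,& i\text{ is an active probe},\\
1,& i\text{ is any other follower},\\
0,& i\text{ is an inactive probe},
\end{cases}
\]
where $Z$ refers to the cluster of $i$. Set $Y_i(1)=E_i+U_i'$ and $Y_i(0)=0$.

The size of a unit's neighborhood, $w-1$ or $sw$, determines its role. A follower recovers the blocks by sorting its neighbors' covariates. The exposures therefore come from a common kernel, and this is an exchangeable model. From now on we condition on the covariates, so that the clusters are fixed and independent.

\paragraph{Followers and inactive probes.}
A follower affects nobody, so $K_i^0=K_i^1$ and it contributes zero to \eqref{eq:gap}. An inactive probe lies below every follower, so $K_i^1\ge N_{-i}-L$. For such a probe, $K_i^1\le r_i$ implies $(1-\beta)N_{-i}\le L$, and hence $N_{-i}\le N/4$. By Hoeffding's inequality, $N\Pr[N_{-i}\le N/4]$ is bounded by an absolute constant $C$. The events on which probes are inactive thus contribute at least $-C$ to \eqref{eq:gap} in total.

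\paragraph{Active probes.}
Let $i$ be an active probe; this property does not depend on $T_i$. When $T_i=0$, its block has parity $+1$. The treated members of the block are then inactive and lie below $i$. Setting $T_i=1$ lowers $Z$ by two, which can only raise the followers' outcomes. No outcome outside the block and these followers changes. Hence $K_i^1\ge K_i^0$, and the remaining contribution of a probe $i$ to \eqref{eq:gap} is
\begin{equation}\label{eq:contrib}
\tfrac12\Pr[i\text{ is active},\ K_i^0\le r_i<K_i^1].
\end{equation}

Put $h=\lceil bd/8\rceil$, and consider three independent events within the cluster of $i$.
\begin{enumerate}
\item[(a)] The probe $i$ is active. This has probability at least $1/2$.
\item[(b)] The other $s-1$ parities sum to zero. This has probability $2^{-(s-1)}\binom{s-1}{(s-1)/2}\ge1/\sqrt{2s}$.
\item[(c)] At least $h$ treated followers $j$ have $U_j\in(\theta-b/2,\theta+b/2]$. Their number is binomial with mean at least $bd/4\ge8$. By Chebyshev's inequality, this event has probability at least $1/2$.
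\end{enumerate}
On these events, setting $T_i=1$ changes $Z$ from $1$ to $-1$ and lifts at least $h$ treated followers above $i$. Thus $K_i^1\ge K_i^0+h$.

It remains to place $K_i^0$ in $(r_i-h,r_i]$. Let $N^{(e)}$ be the number of treated units with exposure $e$. By the choice of $\theta$, the variables
\[
N^{(3)}-\beta N_1\qquad\text{and}\qquad N^{(3)}+N^{(2)}-\beta N_1
\]
have means $-\mu/2$ and $\mu/2$. Each is a sum of $g$ independent cluster terms bounded by $2d$ in absolute value. The part coming from clusters other than that of $i$ has variance at most $4dN$. By Chebyshev's inequality, the following event has probability at least $1/2$, and it is independent of (a)--(c).
\begin{enumerate}
\item[(d)] Both of these parts are within $4\sqrt{dN}$ of their means.
\end{enumerate}
The term from the cluster of $i$ is always within $4d\le4\sqrt{dN}$ of its mean. Also $\mu/2\ge10\sqrt{dN}$ by \eqref{eq:L}, and $h+1\le2\sqrt{dN}$. So on (d), with $T_i$ set to zero,
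\[
N^{(3)}\le\beta N_{-i}-h-1\le r_i-h,\qquad N^{(3)}+N^{(2)}\ge\beta N_{-i}\ge r_i .
\]
Events (a)--(d) do not involve the variables $U'_j$. Given everything else, on (a) these variables make $K_i^0$ uniform on $\{N^{(3)},\dots,N^{(3)}+N^{(2)}\}$. This set has at most $L$ elements, and on (d) it contains all $h$ integers in $(r_i-h,r_i]$. Therefore \eqref{eq:contrib} is at least
\[
\frac12\cdot\frac12\cdot\frac1{\sqrt{2s}}\cdot\frac12\cdot\frac12\cdot\frac hL=\frac{h}{16L\sqrt{2s}} .
\]

\paragraph{Conclusion.}
Summing over the $L$ probes gives
\[
\E R\ge\frac{\beta N}{2}+\frac{bd}{128\sqrt{2s}}-C-1 .
\]
Since $s\le3\max\{1,160\,d^{3/2}/(w\sqrt N)\}$,
\[
\frac d{\sqrt s}\ge\frac1{\sqrt{480}}\min\bigl\{d,\ \sqrt w\,(dN)^{1/4}\bigr\}.
\]
Now use $d\ge\eta\Delta/2$ and $w\ge\eta^2\omega/8$, and divide by $N/2$. This proves the bound for unrounded WCP.

For the rounded version, take as grid the multiples of $N^{-3}$ in $(0,4)$. In both the model above and the small-$\Delta$ model, some two outcomes share a cell with probability at most $\binom N2N^{-3}\le1/(2N)$. Outside this event, rounding changes no comparison. It therefore changes $\E R$ by at most $1/2$.\qed

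\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}

Take i.i.d.\ uniform covariates and the sequential rule $\cN_i=\{j:X_j<X_i\}$, for which $\omega=1$. Let $\ell_j$ be the rank of $X_j$ in increasing order. Put $S(x,e,y)=y$, $Y_i(0)=0$, and
\[
Y_i(1)=E_i=\sum_{j\in\cN_i}(2T_j-1)2^{-\ell_j}.
\]
The ranks of a unit's neighbors are determined by their covariates, so this is an exchangeable model.

Let $y^*$ be the same sum taken over all units. In $y^*-Y_i(1)$, the term of unit $i$ exceeds all later terms combined in absolute value. Hence every treated outcome is below $y^*$, and every control has $Y_i(1)>y^*$. The $p$-value of each control at its true outcome is thus $1/(N_1+1)$, where $N_1=\sum_jT_j$. It tends to zero in probability. All outcomes are multiples of $2^{-N}$ in $(-1,1)$, so rounding to the grid of these multiples changes nothing.\qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

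(i) Let $\mathcal K$ be a mutual clique of size $\omega$. Draw $z_{-1},z_0,\dots,z_\omega$ independently and uniformly from $[0,1]$. For $i\notin\mathcal K$, set $Y_i(1)=0$. For $i\in\mathcal K$, set $Y_i(1)=z_k$, where $k$ is the number of treated units in $\mathcal K\setminus\{i\}$. For each draw these are admissible response functions, so a valid method misses at most $\alpha m$ controls on average.

If $k$ members of $\mathcal K$ are treated, they all display $u=z_{k-1}$, and all controls in $\mathcal K$ have counterfactual $u'=z_k$. The variables $u$ and $u'$ are independent, uniform, and independent of $T$. The observed data coincide with those of the model $Y_i(1)=u\one\{i\in\mathcal K\}$, which is benign when $u\le1/2$. Write $\E_u$ for expectation in that model. Counting only misses in $\mathcal K$ with $u\le1/2<u'$, we obtain
\[
\int_0^{1/2}\E_u\sum_{i\in\mathcal K}(1-T_i)\Bigl(\frac12-\mathrm{Leb}\bigl(\Gamma_i\cap(1/2,1]\bigr)\Bigr)\,du\le\alpha m .
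\]
For some $u\le1/2$, the integrand is at most $2\alpha m$. The excess length in that model is at least
\[
\frac1{2m}\sum_{i\in\mathcal K}(1-\pi_i)-2\alpha\ge\frac{\upi\omega}{2N}-2\alpha .
\]

(ii) Return $[0,1/2]$ if no treated outcome exceeds $1/2$, and return $[0,1]$ otherwise. The excess length is zero in every benign model. By \eqref{eq:flip}, the expected number of missed controls equals the expected weight of the set of treated units $i$ that would be missed under $T^{i\to0}$.

Let $i\ne j$ belong to this set. Under $T$ we have $Y_j(1)>1/2$, because $j$ is missed under $T^{j\to0}$ and $Y_j(1)$ does not depend on $T_j$. Under $T^{i\to0}$ we have $Y_j(1)\le1/2$, because $j$ is treated there and $i$ is missed. Hence $i\in\cN_j$, and by symmetry $j\in\cN_i$. The set is therefore a mutual clique, and its weight is at most $\omega/\upi$. The miscoverage is at most $\omega/(\upi m)=\omega/n\le\alpha$.\qed

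\end{document}
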